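# Time-Optimal Gradient Coding with 2s+1 Decoding Vectors for Lightly Loaded Heterogeneous Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient coding lets a master recover a sum of gradients from $m$ workers when any $s$ of them straggle. For workers of different speeds, Wang, Guo, Tang, Li and Li gave a linear code with optimal computation time. Its decoding matrix lists $\binom ms$ decoding vectors. In this paper we determine how many are needed. Suppose that the speeds are rational, that the number of data partitions may be chosen, and that the time-optimal allocation gives no worker more than $1/14$ of the data. Then a time-optimal linear code needs exactly $2(s+1)-P$ decoding vectors. Here $P$ is the largest number of sets into which the workers can be split so that the load of each set is a whole number of copies of the data. Thus $2s+1$ vectors suffice, and generic speeds require that many. Under the same assumptions we find the optimal time for every smaller number of vectors. For larger loads, up to but excluding the whole dataset, we show that $\binom{s+2}{2}$ vectors suffice. This is optimal in the worst case over such clusters.

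## I. Introduction

Large learning tasks are usually spread over many workers, and each step of gradient descent waits for their results. A few slow or failed workers, called stragglers, can hold up the whole cluster. Gradient coding [2] avoids this by giving every data partition to $s+1$ workers. Each worker returns one linear combination of its partial gradients. The master then applies a *decoding vector* that ignores the stragglers.

Wang et al. [1] extended this method to heterogeneous clusters. They make loads proportional to speeds and prove that the resulting time is optimal. Their decoding matrix has one row for each of the $\binom ms$ straggler patterns, so they suggest storing part of it and solving for other rows at run time. They also search for *groups*, which are sets of workers that hold every partition exactly once. One decoding vector serves all patterns that miss a group, so $s+1$ disjoint groups would give a matrix with only $s+1$ rows. However, a group requires some loads to add up to exactly one dataset. For generic speeds no time-optimal allocation has a group.

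We ask how small the decoding matrix can be made. If no worker is heavily loaded, it turns out that the absence of groups costs less than a factor of two. We arrange the workers in layers, each holding about one copy of the data. A partition that is missing from one layer is held twice by the previous layer. Two decoding vectors per layer are enough to handle this transfer.

Let the *share* of a worker be the fraction of the data that it holds in the time-optimal allocation. For linear codes with one message per worker, rational speeds and a suitable number of partitions, our contributions are the following.

- If all shares are at most $1/13$, we construct a time-optimal code with $2s+1$ decoding vectors (Theorem 4). Its decoding matrix has at most $3m$ nonzero entries.
- If all shares are at most $1/14$, we determine the optimal time for every number of decoding vectors (Theorem 6). The least number that permits the time of [1] is $2(s+1)-P$, with $P$ as in the abstract. For equal speeds it is $2(s+1)-\gcd(m,s+1)$ (Corollary 7). The lower bounds hold for all shares.
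- If all shares are below $1$, we keep the cyclic allocation of [1] and obtain at most $\binom{s+2}2$ decoding vectors by changing its coefficients (Theorem 8). This is optimal for that allocation when no two workers start at the same partition (Theorem 10). It is also optimal over all allocations when $m=s+2$ (Theorem 11).

Section II reviews related work and Section III states the problem. Sections IV and V present the *layered* and the *cycle-based* schemes with their lower bounds. Section VI gives numerical comparisons, and Section VII concludes.

## II. Related Work

Tandon et al. [2] introduced gradient coding for identical workers. Their cyclic code has optimal load for all $m$ and $s$ and is decoded with one vector per straggler pattern. Their fractional repetition code can be decoded with $s+1$ vectors, but requires $(s+1)\mid m$.

One line of later work avoids a large table by computing each decoding vector when it is needed. Halbawi et al. [3] do this with Reed–Solomon codes, and Raviv et al. [4] with cyclic MDS codes. Jahani-Nezhad and Maddah-Ali [5] use polynomial interpolation for arbitrary heterogeneous placements. These methods lower the cost of finding a vector, but they do not provide a small family of vectors that serves all patterns.

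A second line keeps $s+1$ disjoint groups and gives up exact load balance. Charalambides et al. [6] remove the divisibility condition in this way and also treat heterogeneous workers. Ou-azzou et al. [7] give a version with cyclic supports. Such codes lie at one end of the trade-off in Theorem 6. We know of no earlier code that has exactly optimal time for generic speeds and a number of decoding vectors polynomial in $s$. We also know of no earlier lower bound for such speeds beyond what the absence of groups implies.

Our main lower bound rests on a theorem of Stehlík [9] on critical hypergraphs, which extends a theorem of Gallai [8]. Sebő [10] gives a short proof in dual form. That theorem concerns only the supports of the decoding vectors. Our main task is to attain it with a linear code whose loads are prescribed exactly. We also use the idea, from [1], [2], of running independent codes on disjoint sets of workers.

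## III. Problem Formulation

### A. The Framework

There are $m$ workers, indexed by $[m]=\{1,\dots,m\}$. The data is divided into $k$ equal partitions, and the master wants the sum of their gradients. As in [1], the designer chooses $k$. We fix $0\le s<m$ and write
$$r=s+1.$$

Worker $i$ processes $c_i$ datasets per unit time, where $c_i$ is positive and rational. Its *load* $n_i$ is the number of partitions it holds, and its computation time is $t_i=n_i/(kc_i)$. For $G\subseteq[m]$ let $c(G)=\sum_{i\in G}c_i$.

### B. Gradient Coding Strategy

A *scheme* consists of an encoding matrix $\mathbf B\in\mathbb R^{m\times k}$ and a decoding matrix $\mathbf A\in\mathbb R^{N\times m}$. Row $\mathbf b_i$ of $\mathbf B$ contains the coefficients of worker $i$, so $n_i=\|\mathbf b_i\|_0$. The $N$ rows of $\mathbf A$ are the decoding vectors. We require:

- **(C1)** $\mathbf A\mathbf B=\mathbf 1_{N\times k}$.
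- **(C2)** For every set $S$ of at most $s$ workers, some row of $\mathbf A$ vanishes on $S$.

The master decodes once all workers in the support of some row have answered. The worst-case time is therefore
$$T(\mathbf A,\mathbf B)=\max_{|S|\le s}\ \min_{\substack{\mathbf a\text{ a row of }\mathbf A\\ \mathbf a|_S=0}}\ \max_{i\in\operatorname{supp}(\mathbf a)}t_i .$$
If $\mathbf A$ has a row for every minimal decodable set, this is the objective of [1].

### C. The Optimization Problem

We minimize $T(\mathbf A,\mathbf B)$ subject to a bound on $N$. Put
$$T^*=\frac{r}{c([m])},\qquad \mu_i=c_iT^*.$$
The number $\mu_i$ is the share of worker $i$, and $\sum_i\mu_i=r$. When $N$ is unrestricted and all $\mu_i\le1$, the optimal time is $T^*$, attained with $n_i=k\mu_i$ [1]. A scheme with time $T^*$ is called *time-optimal*.

## IV. Layered Gradient Coding Strategy

We first construct a scheme with prescribed loads and $2r-1$ decoding vectors. We then show that copies of it on disjoint sets of workers solve the optimization problem when all shares are at most $1/14$.

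### A. The Design

Throughout this subsection, $k,n_1,\dots,n_m$ are positive even integers with
$$\sum_i n_i=rk,\qquad \delta:=\max_i n_i\le k/13. \tag{1}$$
Evenness can always be arranged by halving every partition. We take $r\ge3$ until the proof of Theorem 4.

**The decoding matrix.** Let $\ell=r-2$. The workers will be split into *layers* $L_1,\dots,L_\ell$ and two closing sets $Y$ and $Z$. Each of these sets owns some rows of $\mathbf A$. Layer $L_1$ owns one row, every other layer owns two, $Y$ owns one, and $Z$ owns three. The total is $2\ell+3=2r-1$.

Each set is divided into *bundles*, which may be empty. Every layer has its own bundles $X_1,\dots,X_7$. All workers of a bundle have the same column in $\mathbf A$, given in Table I. The *next rows* of $L_j$ are those of $L_{j+1}$ when $j<\ell$. The next rows of $L_\ell$ and of $Y$ are those of $Z$. All unlisted entries are zero.

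**Table I. Columns of the decoding matrix**

| Bundle | Own rows | Next rows | Bundle | Own rows | Next rows |
|---|---|---|---|---|---|
| $X_1$ | $(1,1)$ | $(0,0,0)$ | $Y_1$ | $1$ | $(2,0,0)$ |
| $X_2$ | $(1,1)$ | $(2,0,0)$ | $Y_2$ | $1$ | $(0,2,0)$ |
| $X_3$ | $(1,1)$ | $(0,2,0)$ | $Y_3$ | $1$ | $(0,0,1)$ |
| $X_4$ | $(-1,1)$ | $(0,0,0)$ | $Y_4$ | $1$ | $(0,0,2)$ |
| $X_5$ | $(-1,1)$ | $(2,0,0)$ | $Z_1$ | $(1,1,-1)$ | none |
| $X_6$ | $(-1,1)$ | $(0,2,0)$ | $Z_2$ | $(1,-1,0)$ | none |
| $X_7$ | $(1,1)$ | $(0,0,1)$ | $Z_3$ | $(1,-1,1)$ | none |

In $L_j$ with $j<\ell$, the bundle $X_7$ is empty and the third next-row coordinate is dropped. In $L_1$, the bundles $X_4,X_5,X_6$ are empty. Its two own rows are then equal, and only one is stored.

**Lemma 1.** *Every matrix $\mathbf A$ of this form satisfies (C2).*

*Proof.* Let $S$ meet the support of every row. We show that $|S|\ge\ell+2=r$.

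The set $S$ meets $L_1$. Suppose it misses $L_j$ for some $j\ge2$. A worker of $L_{j-1}$ appears in at most one of the two rows of $L_j$, so $S$ contains at least two workers of $L_{j-1}$. Pair each missed layer with its predecessor. This shows that, for every $j$, the first $j$ layers contain at least $j$ workers of $S$.

The set $S$ also meets $Y$. If it meets $Z$, then $|S|\ge\ell+2$. Otherwise the three rows of $Z$ are met by workers of $L_\ell\cup Y$, each of which appears in at most one of these rows. In that case $|S|\ge(\ell-1)+3$. ∎

**The encoding matrix.** We build each column of $\mathbf B$ one layer at a time. In each layer the partition follows a *rule*, which is a formal combination of bundles. For example, the rule $\frac12(X_2+X_3)$ gives the partition to one worker of $X_2$ and one worker of $X_3$, both with coefficient $\frac12$.

The choice of worker within a bundle does not affect $\mathbf{AB}$. Call the sum of the $n_i$ over a bundle its load. It suffices that the number of partitions using each bundle equals its load, because these partitions can then be dealt out so that worker $i$ receives exactly $n_i$.

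The *state* of a partition after a layer is that layer's contribution to the next rows, in the partition's column of $\mathbf{AB}$. Five states occur:
$$O=(0,0,0),\quad U=(2,0,0),\quad V=(0,2,0),\quad F=(1,1,0),\quad E=(0,0,1).$$
We write $o,u,v,f,e$ for the current numbers of partitions in these states. Before $L_1$, all partitions are in state $O$.

Table II lists the rules for a layer. In each line, the first two coordinates of the incoming state and the own-row part of the rule add up to $(1,1)$. The next-row part of the rule is the outgoing state. Hence (C1) holds on the rows of the layer. In the last column, $x_t$ is the load of $X_t$, the counts $v,f$ are incoming counts, and $\theta,\theta'$ are defined in the next proof.

**Table II. Rules for a layer**

| Incoming | Rule | Outgoing | Number of partitions |
|---|---|---|---|
| $O$ | $X_1$ | $O$ | $x_1$ |
| $O$ | $X_2$ | $U$ | $x_2-\theta$ |
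| $O$ | $X_3$ | $V$ | $x_3-\theta$ |
| $O$ | $\frac12(X_2+X_3)$ | $F$ | $\theta$ |
| $O$ | $X_7$ | $E$ | $x_7$ |
| $U$ | $X_4$ | $O$ | $x_4-v$ |
| $U$ | $X_5$ | $U$ | $x_5-\theta'$ |
| $U$ | $X_6$ | $V$ | $x_6-\theta'$ |
| $U$ | $\frac12(X_5+X_6)$ | $F$ | $\theta'$ |
| $V$ | $-X_4$ | $O$ | $v$ |
| $F$ | no worker | $O$ | $f$ |

Workers are placed in bundles in order of nonincreasing load. To *fill* a bundle to a target $x\ge0$ means to add the next workers until its load is at least $x$. The *overshoot* is the resulting load minus $x$. It is zero or smaller than the load of the last worker added. In particular, it is smaller than the load of every worker placed earlier.

**Lemma 2.** *The layers can be formed, and the partitions assigned to the rules of Table II, so that each bundle is used exactly as often as its load. After layer $j$, all state counts are even, the first $j$ layers have total load $jk+f$, and*
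$$u\ge2d,\qquad u+v+f\le6\delta, \tag{2}$$
*where $d$ is the load of the first unused worker. Moreover, $e=0$ if $j<\ell$, and $3d\le e\le3\delta$ if $j=\ell$.*

*Proof.* We use induction on $j$. Let $o,u,v,f$ be the counts entering layer $j$. Form the layer in three steps.

1. Put the next three workers in $X_2$ and the next one in $X_3$. If $j>1$, put one worker in each of $X_5$ and $X_6$. If $j=\ell$, put three workers in $X_7$.
2. Fill $X_1$ to $o-x_2-x_3-x_7$. Let $\theta$ be the overshoot.
3. Fill $X_4$ to $u+v-x_5-x_6$. Let $\theta'$ be the overshoot.

The first target is nonnegative, since
$$o\ge k-6\delta\ge7\delta\ge x_2+x_3+x_7.$$
For $j>1$, the second target is at least $v$, because (2) gives $u\ge x_5+x_6$. For $j=1$ it is zero, so $X_4$ is empty as required. The three steps call for a total load below $k+2\delta$. The unused load is $(r-j+1)k-f\ge3k-6\delta$, so the workers do not run out.

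We have $\theta\le\min(x_2,x_3)$, $\theta'\le\min(x_5,x_6)$ and $x_4\ge v$. Thus all counts in Table II are nonnegative even integers. By the choice of targets, the lines with incoming state $O$ sum to $o$, and those with incoming state $U$ sum to $u$. Each $X_t$ is used exactly $x_t$ times.

The layer has load $o+u+v+\theta+\theta'=k-f+\theta+\theta'$, and the new count of state $F$ is $\theta+\theta'$. This proves the claim about total load.

Each of the three workers in $X_2$ has load at least $\theta$ and at least the new value of $d$. So the new count of state $U$ is at least $x_2-\theta\ge2d$. A partition leaving in state $U$, $V$ or $F$ uses one of the at most six workers in $X_2\cup X_3\cup X_5\cup X_6$. This proves (2). Finally, the new count of state $E$ is $x_7$. ∎

It remains to close the construction without leaving any load over. Table III lists the closing rules. In each line, the coefficients of the $Y$-bundles sum to $1$. Also, the state plus the contribution of the rule to the rows of $Z$ equals $(1,1,1)$. Hence (C1) holds on the last four rows.

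**Table III. Closing rules**

| State | Rule | Number of partitions |
|---|---|---|
| $F$ | $Y_3$ | $f$ |
| $V$ | $Y_1-Z_1$ | $v$ |
| $U$ | $Y_3-Z_2$ | $\beta-\rho$ |
| $U$ | $Y_4-Z_3$ | $\sigma$ |
| $U$ | $Y_2-Z_1$ | $u-\beta+\rho-\sigma$ |
| $E$ | $\frac12(Y_1+Y_2)$ | $\lambda$ |
| $E$ | $Y_1-Z_2$ | $\alpha-\lambda$ |
| $E$ | $Y_3+Z_1$ | $\rho$ |
| $E$ | $Y_2+Z_2$ | $e-\alpha-\rho$ |
| $O$ | $Y_4+Z_1$ | $\gamma-\sigma$ |
| $O$ | $Y_2+Z_3$ | $o-\gamma+\sigma$ |

**Lemma 3.** *The workers left after layer $\ell$ can be split into $Y_1,\dots,Y_4,Z_1,Z_2,Z_3$, and the partitions assigned to the rules of Table III, so that each bundle is used exactly as often as its load.*

*Proof.* By Lemma 2, the remaining workers have total load $2k-f$, and each has load at most $d$. So every overshoot below is less than $d$. We also have
$$u\ge2d,\qquad e\ge3d,\qquad o\ge k-9\delta\ge4d. \tag{3}$$
Form the bundles as follows.

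1. Fill $Y_1$ to $v+d$, $Y_3$ to $f+d/2$, and $Y_4$ to $d/2$. Write their loads as $v+\alpha$, $f+\beta$ and $\gamma$. Then $d\le\alpha<2d$ and $d/2\le\beta,\gamma<3d/2$.
2. Fill $Y_2$ to $o+u+e-\alpha-\beta-\gamma$. Let $\lambda\in[0,d)$ be the overshoot.
3. Fill $Z_2$ to $e+\beta-\lambda-d$. Write its load as $e+\beta-\lambda-2\rho$, so that $0<\rho\le d/2$.
4. Fill $Z_3$ to $o-\gamma$. Write its load as $o-\gamma+2\sigma$, so that $0\le\sigma<d/2$.
5. Put all remaining workers in $Z_1$.

All targets are positive by (3). Steps 1 and 2 take load $k+\lambda$. Whatever the overshoots are, steps 1–4 call for at most
$$k+e+o+\beta-\gamma+d\le k+e+o+2d\le k+e+o+u+v=2k-f.$$
So the workers do not run out.

All bundle loads and state counts are even. Hence $\alpha,\beta,\gamma,\lambda$ are even, and $\rho,\sigma$ are integers. By (3) and the ranges above, every count in Table III is nonnegative. For each state, the counts sum to the number of partitions in that state.

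Summing the lines of Table III by bundle gives the following numbers of uses:
$$
\begin{aligned}
Y_1&:\ v+\alpha, & Y_2&:\ o+u+e-\alpha-\beta-\gamma+\lambda,\\
Y_3&:\ f+\beta, & Y_4&:\ \gamma,\\
Z_2&:\ e+\beta-\lambda-2\rho, & Z_3&:\ o-\gamma+2\sigma.
\end{aligned}
$$
These are the loads of the six bundles. Every rule except the first uses two bundles, so the total number of uses is $2k-f$. This equals the total remaining load. Therefore $Z_1$ is also used exactly as often as its load. ∎

**Theorem 4.** *Let $r=s+1\ge1$, and let $k,n_1,\dots,n_m$ be positive even integers satisfying (1). There is a scheme with these loads and $2s+1$ decoding vectors. The entries of $\mathbf A$ lie in $\{0,\pm1,2\}$, with at most three nonzero entries per column. The entries of $\mathbf B$ lie in $\{0,\pm1,\frac12\}$.*

*In particular, if all shares are at most $1/13$, there is a time-optimal scheme with $2s+1$ decoding vectors.*

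*Proof.* For $r\ge3$, combine Lemmas 1–3. For $r=1$, give each partition to one worker and add all messages.

For $r=2$, use two layers and no closing sets. In the first layer, fill $X_2$ to $k/2$, and then fill $X_3$ to $k-x_2$ with overshoot $\theta$. Apply the rules $X_2$, $X_3$ and $\frac12(X_2+X_3)$ to $x_2-\theta$, $x_3-\theta$ and $\theta$ partitions. These counts are nonnegative and sum to $k$. The other workers have load $k-\theta$ and form the bundle $X_4$ of the second layer. They take the $k-\theta$ partitions in states $U$ and $V$ as in Table II. The three rows have supports $X_2\cup X_3$, $X_2\cup X_4$ and $X_3\cup X_4$, so (C2) holds.

For the last claim, choose an even $k$ for which all $n_i=k\mu_i$ are even integers. Then every $t_i$ equals $T^*$. ∎

Twice the value of $k$ used in [1] is always sufficient here. Each straggler rules out at most three rows, so a usable row can be found from the list of stragglers in $O(s+1)$ steps.

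### B. Optimality

For $1\le p\le r$, define
$$T_p=\min\ \max_{1\le j\le p}\frac{r_j}{c(G_j)}. \tag{4}$$
The minimum is over all splittings of $[m]$ into nonempty sets $G_1,\dots,G_p$ and all positive integers $r_1,\dots,r_p$ with sum $r$. Merging two sets and adding their $r_j$ does not increase the maximum. Hence $T^*=T_1\le\dots\le T_r$.

A hypergraph is a finite family of nonempty sets, called edges. Its transversal number $\tau$ is the least size of a set meeting every edge. It is *critical* if deleting any edge lowers $\tau$. It is *connected* if its edges cannot be split into two nonempty families with disjoint unions.

**Lemma 5** (Stehlík [9]; see also [10]). *A connected critical hypergraph with transversal number $\tau$ has at least $2\tau-1$ edges.*

**Theorem 6.** *Every scheme has $N\ge r$. For each $p\in[r]$:*

1. *Every scheme with $N\le2r-p$ has time at least $T_p$.*
2. *If all shares are at most $1/14$, then for a suitable $k$ some scheme has $N=2r-p$ and time $T_p$.*

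*Proof.* Consider a scheme with time $T$. Form a hypergraph from the supports of those rows of $\mathbf A$ that use only workers with $t_i\le T$. By the definition of $T$, its transversal number is at least $r$. Deleting an edge lowers this number by at most one. So a minimal subfamily $\mathcal H$ with transversal number at least $r$ is critical and has transversal number exactly $r$.

Let the connected components of $\mathcal H$ have vertex sets $G_1,\dots,G_q$ and transversal numbers $r_1,\dots,r_q$. Transversal numbers add over components. Hence $\sum_jr_j=r$ and each component is critical. Lemma 5 gives
$$N\ge\sum_{j=1}^q(2r_j-1)=2r-q\ge r.$$
If $N\le2r-p$, it follows that $q\ge p$.

By (C1), the workers holding any given partition meet the support of every row. At least $r_j$ of them therefore lie in $G_j$. Summing over partitions gives
$$r_jk\le\sum_{i\in G_j}n_i\le kT\,c(G_j).$$
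Add all workers outside $\bigcup_jG_j$ to $G_1$, and merge sets until $p$ remain. The inequalities $r_j\le Tc(G_j)$ are preserved, so $T\ge T_p$.

For the second part, we first bound $T_r$. Go through the workers and make a cut whenever the running sum of shares first reaches or passes one of $1,\dots,r$. This gives $r$ sets, each of total share at least $13/14$. Taking all $r_j=1$ yields $T_p\le T_r\le\frac{14}{13}T^*$.

Now take a minimizer in (4) and set
$$n_i=\frac{k\,r_jc_i}{c(G_j)}\qquad(i\in G_j).$$
Choose $k$ so that it and all these numbers are even integers. Then $n_i/k\le c_iT_p\le\frac{14}{13}\mu_i\le\frac1{13}$.

Apply Theorem 4 to each $G_j$, with the whole dataset and with $r_j$ in place of $r$. Together these schemes have $\sum_j(2r_j-1)=2r-p$ rows. Any $r-1$ stragglers leave some $G_j$ with at most $r_j-1$ stragglers, so (C2) holds. Every worker finishes by time $T_p$, and the first part gives equality. ∎

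The lower bound uses only that the workers of each decoding set jointly hold all the data. Nonlinear encoding therefore cannot reduce the number of such sets.

**Corollary 7.** *Let $P$ be the largest number of nonempty sets into which $[m]$ can be split so that the shares in each set sum to an integer. Every time-optimal scheme has at least $2(s+1)-P$ decoding vectors. If all shares are at most $1/14$, this number is attained. It equals $2s+1$ for all speed vectors outside finitely many hyperplanes, and it equals $2(s+1)-\gcd(m,s+1)$ for equal speeds.*

*Proof.* A splitting in (4) has value $T^*$ exactly when $r_j\le\sum_{i\in G_j}\mu_i$ for all $j$. Both sides sum to $r$ over $j$, so all these inequalities must be equalities. Thus $T_p=T^*$ if and only if $p\le P$, and Theorem 6 applies.

If $P>1$, then $r\,c(G)=t\,c([m])$ for some proper nonempty set $G$ and some integer $0<t<r$. These are finitely many hyperplanes. For equal speeds, a set has integer total share exactly when its size is a multiple of $m/\gcd(m,r)$. Hence $P=\gcd(m,r)$. ∎

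## V. Cycle-Based Coding Scheme

The layered scheme changes the data allocation and needs small shares. We now keep the allocation of [1] and assume only that the $n_i=k\mu_i$ are integers with $0<n_i<k$.

Index the partitions by $0,\dots,k-1$, and put $\pi_i=n_1+\dots+n_i$ with $\pi_0=0$. The *cyclic allocation* gives worker $i$ the partitions $\pi_{i-1},\dots,\pi_i-1$ modulo $k$. Every partition has exactly $r$ holders.

**Theorem 8.** *If all shares are below $1$, the cyclic allocation supports a time-optimal scheme with at most $\binom{s+2}2$ decoding vectors.*

*Proof.* Let $h=m-r\ge1$. Consider the integer intervals
$$I_i=[\,(i-1)k-\pi_{i-1},\ ik-\pi_i\,),\qquad i\in[m].$$
They have lengths $k-n_i<k$ and tile $[0,hk)$. Worker $i$ does *not* hold partition $y$ exactly when $I_i$ contains an integer congruent to $-1-y$ modulo $k$.

Define a multigraph whose vertices are a hub and the blocks $[jk,(j+1)k)$, for $0\le j<h$. Its edges are the workers. If $I_i$ lies in block $j$, then $i$ is a *spoke* from the hub to $j$. If $I_i$ meets blocks $j$ and $j+1$, then $i$ is a *rim edge* between them. The rim edges form disjoint paths, so every cycle passes through the hub.

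Fix a partition $y$. Each block contains one integer congruent to $-1-y$, and so selects one incident edge. The $h$ selected edges are distinct, since the intervals have length less than $k$. They are exactly the workers not holding $y$.

The selected edges contain no cycle. Indeed, the $t$ edges of a cycle would be selected by $t$ different blocks on that cycle, but it has only $t-1$ blocks. So they form a spanning tree.

Let $z_j\in[m]$ be the spoke on the tree path from block $j$ to the hub. Define
$$\mathbf B_{i,y}=\begin{cases}z_j-i,&i\text{ is a spoke at }j,\\ z_{j+1}-z_j,&i\text{ is a rim edge between }j\text{ and }j+1.\end{cases}$$
This entry vanishes exactly on the tree edges. Thus $\mathbf B$ has the required support.

Every cycle consists of two spokes $i<i'$, at blocks $j\le j'$, and the set $R$ of rim edges between these blocks. The entries telescope:
$$\mathbf b_i+\sum_{t\in R}\mathbf b_t-\mathbf b_{i'}=(i'-i)\,\mathbf 1_{1\times k}.$$
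Dividing by $i'-i$ gives one decoding vector for each cycle. Any $m-s=h+1$ edges on $h+1$ vertices contain a cycle, so (C2) holds.

It remains to count cycles. Suppose that the rim has $w$ components, including isolated blocks, and that component $t$ has $d_t+1$ spokes. The graph is connected, so $d_t\ge0$. Counting edges gives $m=(h-w)+\sum_t(d_t+1)$, and hence $\sum_td_t=r$. The number of cycles is
$$\sum_t\binom{d_t+1}2\le\binom{r+1}2.\qquad∎$$

*Example.* Take the five-worker example of [1], with loads $(1,2,3,4,4)$, $k=7$ and $s=1$. Workers $1,4,5$ are spokes, and workers $2,3$ are rim edges. The construction gives
$$\mathbf A=\begin{bmatrix}\frac13&\frac13&\frac13&-\frac13&0\\[2pt] \frac14&\frac14&\frac14&0&-\frac14\\[2pt]0&0&0&1&-1\end{bmatrix},\qquad
\mathbf B=\begin{bmatrix}4&0&0&0&0&0&0\\0&4&4&0&0&0&0\\0&0&0&3&3&3&0\\1&1&1&0&0&0&-3\\0&0&0&-1&-1&-1&-4\end{bmatrix}.$$

For the matching lower bound we use an elementary fact about matroids. We do not claim it as new, and include a proof for completeness. A matroid is connected if every two elements lie in a common circuit. We use three standard facts [11, Ch. 4]:

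- Being equal or lying in a common circuit is an equivalence relation.
- Any two elements of a connected matroid lie in a common cocircuit, that is, outside a common hyperplane.
- If $M$ is connected, then for every element $y$, either $M\backslash y$ or $M/y$ is connected (Tutte).

**Lemma 9.** *A connected matroid $M$ of rank $r\ge1$ has at least $r$ hyperplanes avoiding any given element, and at least $\binom{r+1}2$ hyperplanes in total.*

*Proof.* Both claims are clear for $r=1$. For $r\ge2$ we use induction on the number of elements. No element is a loop or a coloop.

Fix distinct elements $x,y$. If $M\backslash y$ is connected, it has rank $r$. Taking closures maps its hyperplanes injectively to those of $M$ and preserves avoidance of $x$. Otherwise $M/y$ is connected of rank $r-1$. Then at least $r-1$ hyperplanes of $M$ contain $y$ and avoid $x$, and one more avoids both. This proves the first claim for every $x$.

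For the total, the case of connected $M\backslash y$ again follows by taking closures. In the other case, at least $\binom r2$ hyperplanes contain $y$ by induction, and at least $r$ avoid it by the first claim. ∎

**Theorem 10.** *Suppose that all shares are below $1$ and that $\pi_0,\dots,\pi_{m-1}$ are distinct modulo $k$. Then every scheme on the cyclic allocation has at least $\binom{s+2}2$ decoding vectors.*

*Proof.* Let $\mathbf v_1,\dots,\mathbf v_m$ be the columns of $\mathbf A$. By (C2), no $s$ of them span the all-ones vector $\mathbf 1$. By (C1), the $r$ columns indexed by the holders of any partition do span it. These $r$ columns are therefore independent. Replacing any one of them by $\mathbf 1$ leaves their span unchanged.

The holders change only when we pass from partition $\pi_i-1$ to partition $\pi_i$ modulo $k$. Since the starting points are distinct, this step replaces worker $i$ by worker $i+1$, cyclically, and changes nothing else. The span is thus the same before and after the step. So all holder sets give bases of one $r$-dimensional space $L$, which contains $\mathbf 1$ and every $\mathbf v_i$.

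Workers $i$ and $i+1$ are exchanged between two bases, so they lie in a common circuit. Hence the matroid of the $\mathbf v_i$ is connected. By Lemma 9, the columns span at least $\binom{r+1}2$ distinct hyperplanes of $L$.

Each such hyperplane is spanned by $s$ columns. By (C2), some coordinate of $\mathbb R^N$ vanishes on it. That coordinate is nonzero at $\mathbf 1\in L$, so it vanishes on no other hyperplane of $L$. Therefore $N\ge\binom{r+1}2$. ∎

Under this hypothesis, a linear number of decoding vectors can be reached only by changing the allocation. We finally show that Corollary 7 needs some bound on the shares.

**Theorem 11.** *If all shares are below $1$, every time-optimal scheme satisfies*
$$N\ge\frac{mr}{2(m-r)}.$$
*In particular, $N\ge\binom{s+2}2$ if $m=s+2$, and $N>2s+1$ if $r\ge3m/4$.*

*Proof.* Consider the rows whose workers all finish by time $T^*$. Such a worker has $n_i\le k\mu_i<k$, so each of these rows uses at least two workers. Choose two from each row and join them by an edge.

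Any $m-r+1$ workers contain the support of one of these rows. The resulting graph therefore has at most $N$ edges and independence number at most $m-r$. By Turán's theorem, its independence number is at least $m^2/(2N+m)$. Rearranging gives the bound. ∎

Theorems 8 and 11 show that, for every $s$, the worst case over clusters with all shares below $1$ is exactly $\binom{s+2}2$.

## VI. Performance Evaluations

The values in this section are computed from the theorems; we report no cluster measurements.

**Size of the decoding matrix.** Table IV compares time-optimal schemes for equal speeds. In each case $\gcd(m,s+1)=1$. So $P=1$, and the starting points of the cyclic allocation are distinct.

**Table IV. Number of decoding vectors**

| $m$ | $s$ | One per pattern, as in [1] | Optimum on the cyclic allocation | Optimum over all allocations |
|---|---|---|---|---|
| 58 | 2 | 1,653 | 6 | 5 |
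| 101 | 5 | 79,208,745 | 21 | 11 |
| 1000 | 20 | about $3.4\times10^{41}$ | 231 | 41 |

**Time against size.** Take $101$ workers of unit speed and $s=5$. Since $101=6\cdot17-1$, every splitting in (4) has a set with $|G_j|\le17r_j-1$. Also $r_j\le7-p$. Hence $1/T_p\le17-1/(7-p)$. Equality is attained by $p-1$ sets of $17$ workers and one set containing the rest. Theorem 6 gives the following optimal times.

| $N$ | 6 | 7 | 8 | 9 | 10 | 11 or more |
|---|---|---|---|---|---|---|
| Optimal time divided by $T^*$ | 1.052 | 1.020 | 1.010 | 1.005 | 1.002 | 1 |

The first column is the best time possible with $s+1$ disjoint groups. When all shares are at most $1/14$, this exceeds $T^*$ by a factor of at most $14/13$. At most $s$ further decoding vectors remove the excess entirely.

## VII. Conclusion

When all shares are at most $1/14$, the optimal time of heterogeneity-aware gradient coding requires exactly $2(s+1)-P$ decoding vectors, and (4) gives the best time for every smaller number. For shares below $1$, the cyclic allocation can be decoded with $\binom{s+2}2$ vectors, which is optimal in the worst case. We have not determined the largest share for which $2s+1$ vectors always suffice. By Theorems 4 and 11, this threshold lies between $1/13$ and $3/4$.

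## References

[1] H. Wang, S. Guo, B. Tang, R. Li, and C. Li, "Heterogeneity-aware gradient coding for straggler tolerance," arXiv:1901.09339, 2019.

[2] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," in *Proc. ICML*, 2017.

[3] W. Halbawi, N. Azizan-Ruhi, F. Salehi, and B. Hassibi, "Improving distributed gradient descent using Reed–Solomon codes," in *Proc. IEEE ISIT*, 2018.

[4] N. Raviv, I. Tamo, R. Tandon, and A. G. Dimakis, "Gradient coding from cyclic MDS codes and expander graphs," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[5] T. Jahani-Nezhad and M. A. Maddah-Ali, "Optimal communication-computation trade-off in heterogeneous gradient coding," arXiv:2103.01589, 2021.

[6] N. Charalambides, H. Mahdavifar, and A. O. Hero III, "Generalized fractional repetition codes for binary coded computations," arXiv:2109.10484, 2021.

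[7] H. Ou-azzou, I. Kissami, and E. H. Bergou, "Binary cyclic gradient coding: Exact recovery and robustness to compression," arXiv:2610.20087, 2026.

[8] T. Gallai, "Kritische Graphen II," *Magyar Tud. Akad. Mat. Kutató Int. Közl.*, vol. 8, pp. 373–395, 1963.

[9] M. Stehlík, "Minimal connected τ-critical hypergraphs," *Graphs Combin.*, vol. 22, 2006. See also "Connected τ-critical hypergraphs of minimal size," *DMTCS Proc.*, vol. AE, pp. 157–160, 2005.

[10] A. Sebő, "Color-critical graphs and hereditary hypergraphs," arXiv:1910.11302, 2019.

[11] J. Oxley, *Matroid Theory*, 2nd ed. Oxford University Press, 2011.
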